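# Pairs Explore as Well as Joint Predictions of Order √m

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal predictions are not enough for exploration, while joint predictions of high order are. We determine what the orders in between are worth. An agent sees the joint predictive law of any $\tau$ noisy binary labels, to high but finite precision, and is told nothing else about the prior. It must nearly match the Bayes-optimal use of $m$ labels. For priors of large entropy $H$, we prove that the worst-case number of labels it needs is

$$\Theta\big(H\min\{m,\ m^2/\tau^2\}\big)$$

for every $\tau$ from 2 up to a constant fraction of $m$. No order up to $\sqrt m$ improves on pairs by more than a constant factor, and beyond that point the gain is quadratic. The upper bound rests on a dimension-free inequality: predictions of order $\sqrt{mI}$ determine the value of any adaptive $m$-step plan that gathers $I\ge1$ nats. For bandits the same law holds up to one logarithm. If predictions are only polynomially accurate, pairs are optimal up to a logarithm over the whole range.

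## 1 Introduction

A predictor that drives exploration should be judged on its joint predictions (Wen et al., 2021). This principle leaves a parameter unspecified, the number $\tau$ of labels predicted jointly. The regret bound of Wen et al. has a term linear in the horizon that vanishes only as $\tau$ grows. Benchmarks use $\tau=10$ (Osband et al., 2022a), and several uncertainty estimators and acquisition rules use $\tau=2$ (Wang et al., 2021; Bickford Smith et al., 2023; Johnson et al., 2024). These works leave open which order exploration requires, and what is lost by stopping short of it.

Order one fails for a simple reason. Take $N$ coins, all fair except one, whose bias is $1/4$ or $3/4$ with equal probability. An agent that knows the prior tests this coin and earns an average reward approaching $5/8$. But every marginal prediction equals $1/2$ until that coin is tossed. If its position is random, an agent that sees only marginals earns at most $1/2+n/(4N)$ over $n$ tosses. A pair prediction exposes the coin at once, because two of its tosses are correlated.

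One might expect the same story at every order, since a parity of $\tau+1$ bits is invisible to any $\tau$ of them. However, useful inputs can only be hidden among decoys that are equally uncertain, and a prior of bounded entropy cannot keep its decoys uncertain forever. Labels can therefore substitute for order. We find the rate of substitution.

**Contributions.**

1. **Pairs suffice for every prior** (Section 4). With $O(Hm/\varepsilon^2)$ labels, an order-2 agent comes within $\varepsilon$ of the best $m$-label plan, however many inputs there are (Theorem 1).
2. **The order that determines a plan's value** (Section 5). For $\tau\gtrsim\sqrt m$, two priors with the same order-$\tau$ predictions agree on the value of any $m$-step plan to within $O(\sqrt{mI}/\tau)$. Here $I$ is the information the plan gathers under either one of them (Theorem 2). This lowers the cost to $O(m+Hm^2/(\tau^2\varepsilon^2))$ labels.
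3. **A matching lower bound** (Section 6). It holds against agents with unlimited memory and computation, even with prediction errors as small as $e^{-cH}$ (Theorem 3).

The variance bonus behind the first item is a known device, and its analysis adapts standard arguments. The new results are the inequality, the lower bound, and the rate they establish together.

## 2 Related Work

**Joint prediction.** Wen et al. (2021) separate marginal from joint prediction and analyze an approximate Thompson sampler built on high-order predictions. Osband et al. (2022b) show that, with independently drawn test inputs, the order needed to tell good agents from bad ones grows with dimension. They propose concentrating on pairs of inputs. Johnson et al. (2024) and Ahdritz et al. (2025) recover epistemic uncertainty from repeated labels at one input. To our knowledge, no earlier work gives matching bounds on the cost of exploration as a function of order.

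**Exploration bonuses.** Kolter and Ng (2009) compete with finite-horizon Bayes-optimal policies through a bonus. Sorg et al. (2010) base a bonus on posterior variance, and Hao and Lattimore (2022) base one on information gain. Section 4 combines this idea with the entropy accounting of Russo and Van Roy (2016) and a change of measure to a reference model, as in Foster et al. (2021).

**Polynomials and decision trees.** A depth-$m$ decision tree whose answers can be guessed with at most $G$ mistakes has quantum query complexity $O(\sqrt{mG})$ (Lin and Lin, 2016; Beigi and Taghavi, 2020). It therefore has a polynomial approximation of that degree (Beals et al., 2001). Theorem 2 is a statistical counterpart, with noisy answers and with information in place of mistakes. Grading a function space by degree appears in Belovs (2024), and our one-step identity is a form of the IMS localization formula (Cycon et al., 1987).

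**Hiding from low-order statistics.** Our construction uses moment matching for coin biases (Tian et al., 2017), secret sharing from codes (Massey, 1993), and bounded indistinguishability (Bogdanov et al., 2016). We reduce its entropy by random subsampling, as in soft covering (Wyner, 1975) and importance sampling (Chatterjee and Diaconis, 2018).

## 3 Setup

### 3.1 Problems, agents and plans

Fix a noise margin $\beta\in(0,1/4]$. Constants $c,C>0$ depend only on $\beta$ and may change between lines. Information is measured in nats.

**Definition 1 (Exploration problem).** A problem consists of a set $\mathcal X$ of $N$ inputs, nonempty sets $\mathcal Q,\mathcal A\subseteq\mathcal X$ of queries and decisions, and a prior $\pi$ on $\Theta=[\beta,1-\beta]^{\mathcal X}$. The prior is finitely supported and has entropy at most $H$, where $H\ge1$.

Nature draws $\theta\sim\pi$. A query $x\in\mathcal Q$ returns a $\mathrm{Bern}(\theta(x))$ label, independently given $\theta$. After queries $x_1,\dots,x_n$ the agent picks $a\in\mathcal A$. Its *final score* is $\mathbb E\,\theta(a)$ and its *running score* is $\mathbb E\frac1n\sum_t\theta(x_t)$.

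When $\mathcal Q=\mathcal A=\mathcal X$ this is a bandit with arbitrarily dependent arms. The two scores then correspond to simple and cumulative regret.

**Definition 2 (Order-$\tau$ agent).** The *order-$\tau$ table* of a distribution on $\Theta$ lists the probabilities

$$\mathbb E\prod_{i\le j}\theta(x_i)^{y_i}(1-\theta(x_i))^{1-y_i}$$

for all $j\le\tau$, all $x_i\in\mathcal X$ with repeats allowed, and all $y_i\in\{0,1\}$. A *predictor of tolerance* $\eta\in(0,1]$ maps each history to a table with entries in $[0,1]$, each within $\eta$ of the posterior's entry.

An *order-$\tau$ agent* knows the problem except for $\pi$. It sees its own labels and the table reported at each step. Its memory, computation and randomization are unrestricted.

Every moment of $\theta$ of degree at most $\tau$ is an entry of the table.

**Definition 3 (Plan).** A plan $\rho$ is a binary decision tree of depth $m$, with a query $x_w$ at each internal node $w$ and a decision at each leaf $z$. Under either score, the payoff at $z$ is an affine function $g_z:\Theta\to[0,1]$. With $P_\theta$ the law of the leaf, put

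$$V_\pi(\rho)=\mathbb E_\pi\sum_zP_\theta(z)g_z(\theta),\qquad I_\pi(\rho)=I(\theta;z),\qquad \mathrm{OPT}_m=\max_\rho V_\pi(\rho).$$

Let $\rho^*$ attain this maximum. Let $\pi_t$ be the posterior after $t$ labels, with mean $\bar\theta_t(x)$ and variance $v_t(x)$ at $x$. Posteriors average to the prior, so

$$\mathbb E\,V_{\pi_t}(\rho^*)=\mathrm{OPT}_m. \tag{1}$$

For any querying rule with history $D_n$, Pinsker's inequality and the chain rule give

$$2\sum_{t<n}\mathbb E\,v_t(x_{t+1})\le I(\theta;D_n)\le H. \tag{2}$$

### 3.2 Construction

**Lemma 1 (Masked coins).** For every integer $L\ge1$ there are distributions $\nu^0,\nu^1$ on the grid $\xi_j=\frac12+\frac j{8L}$, $|j|\le L$, with disjoint supports and equal moments up to degree $L$. Their average $\nu$ has masses $\nu_0\ge c$ and $\nu_j\le C(1+|j|)^{-16}$.

The proof is in Appendix A. We also use two standard facts about binary linear codes (MacWilliams and Sloane, 1977). For every large length, some code has both distance and dual distance at least a tenth of its length, by the Gilbert–Varshamov argument at rate $1/2$. In a uniformly random codeword, any set of coordinates smaller than the dual distance is uniformly distributed.

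**Definition 4 (Hidden code).** The inputs are $G$ groups of $k$ *coins*, together with $2^b$ *candidates* indexed by $\{0,1\}^b$. Given a secret $s\in\{0,1\}^b$, candidate $s$ has bias $3/4$ and the other candidates have bias $1/2$. Each coin has a type in $\{0,1\}$ and draws its bias independently from $\nu^0$ or $\nu^1$ accordingly.

Under $\mu_0$, the secret and all types are independent and uniform. Under $\mu_h$, for $1\le h\le G$, the secret and the types in group $h$ instead form a uniform codeword of a code as above, of length $b+k$. Coins outside group $h$ are *decoys*.

Reading a coin's type takes about $L^2$ labels, so a plan that knows $h$ decodes the secret with $m\approx kL^2$ labels. A table detects the code only if it devotes more than $L$ labels to a constant fraction of the group, which takes $\tau\approx kL$. Meanwhile a decoy label reveals about $1/L^2$ nats, so $H$ nats last for $HL^2$ labels. Taking $L\approx\min\{\sqrt m,m/\tau\}$ gives the rate, as Section 6 proves.

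## 4 Pairs Suffice

**Theorem 1 (Pairs).** Let $\eta\le1/n$. For either score, some order-2 agent with $n$ labels scores at least $\mathrm{OPT}_m-C\sqrt{Hm/n}$ for every prior and predictor.

*Proof.* The table gives $\bar\theta_t(x)$ to within $\eta$ and $v_t(x)$ to within $3\eta$.

Let $\bar P$ be the leaf law of $\rho^*$ when labels are drawn from the fixed biases $\bar\theta_t$. Let $\bar v$ be the $\bar P$-expectation of the average of $v_t$ over the plan's $m$ queries. Since $\mathrm{kl}(q\|p)\le C(q-p)^2$ on $[\beta,1-\beta]$, the chain rule gives $\mathbb E_{\pi_t}\mathrm{KL}(\bar P\|P_\theta)\le Cm\bar v$. Pinsker's inequality and the affinity of $g_z$ yield

$$V_{\pi_t}(\rho^*)\le\sum_z\bar P(z)g_z(\bar\theta_t)+C\sqrt{m\bar v}. \tag{3}$$

*Final score.* Always query the input of largest reported variance, and finally pick the decision of largest reported mean. By (2), some $t<n$ has $\mathbb E\max_{\mathcal Q}v_t\le H/(2n)+6\eta$. For this $t$, (1) and (3) give

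$$\mathrm{OPT}_m\le\mathbb E\max_{\mathcal A}\bar\theta_t+C\sqrt{Hm/n}.$$

The expected maximum is nondecreasing in $t$ by Jensen's inequality, and the final choice loses at most $2\eta$.

*Running score.* Query the maximizer of the reported value of $\bar\theta_t+\lambda v_t$, where $\lambda=\sqrt{mn/H}$. The last term of (3) is at most $\lambda\bar v+Cm/\lambda$, so

$$V_{\pi_t}(\rho^*)\le\max_{\mathcal Q}(\bar\theta_t+\lambda v_t)+\frac{Cm}\lambda\le\bar\theta_t(x_{t+1})+\lambda v_t(x_{t+1})+(2+6\lambda)\eta+\frac{Cm}\lambda .$$

Take expectations, average over $t$, and apply (1) and (2). ∎

These agents only read predictions for one or two labels at the same input.

## 5 Order √(mI) Determines the Value of a Plan

**Theorem 2 (Value from low order).** There is a constant $C_0\ge1$ such that the following holds for $\tau\ge C_0\sqrt m$. Let $\pi,\pi'$ be any probability measures on $\Theta$ whose order-$\tau$ tables differ entrywise by at most $2\eta$, where $\eta\ge0$. Then every plan of depth $m$ satisfies

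$$|V_\pi(\rho)-V_{\pi'}(\rho)|\le C\sqrt{\frac{m\,I_\pi(\rho)}{\tau^2}+\eta\,(CN)^\tau}.$$

Nothing is assumed about the information gathered under $\pi'$. The proof shows that the square roots of the leaf probabilities are close to polynomials of low degree.

Fix a probability measure $\mu$ on $\Theta$ and an integer $K\ge1$, and work in real $L^2(\mu)$. Let $\mathcal P_j$ be the polynomials of total degree at most $j$, with $\mathcal P_{-1}=\{0\}$. For $0\le j<K$, let $\Pi_j$ project onto $\mathcal P_j\ominus\mathcal P_{j-1}$. Let $\Pi_K$ project onto $\mathcal P_{K-1}^\perp$. Define

$$S=\sum_{j=0}^K j\,\Pi_j .$$

Call a real power series *tame* if its coefficients are bounded by a constant depending only on $\beta$.

**Lemma 2 (Degree added by one label).** Let $u=2\theta(x)-1$ for some input $x$, and let $r=1-2\beta$. Put $e=u-u_0$ for any constant $u_0\in[-r,r]$. Let $\psi_0,\psi_1,\psi_\dagger$ be tame functions of $u$ whose squares sum to one. Then every $f\in L^2(\mu)$ satisfies

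$$\sum_y\|S\psi_yf\|^2\le\|Sf\|^2+C\big(\|Sf\|+\|ef\|\big)\|ef\|.$$

*Proof.* Let $U$ be multiplication by $u$, so $\|U\|\le r<1$. It is self-adjoint and maps $\mathcal P_j$ into $\mathcal P_{j+1}$. Hence $\Pi_iU\Pi_j=0$ when $|i-j|>1$. The operator $U_+=\sum_{j<K}\Pi_{j+1}U\Pi_j$ has norm at most $r$, and

$$[S,U]=U_+-U_+^*,\qquad [S,[S,U]]=U_++U_+^*.$$

The Leibniz rule gives $\|[S,U^j]\|\le2jr^j$ and $\|[S,[S,U^j]]\|\le4j^2r^j$. So for tame $\varphi$, the operators $\varphi$, $[S,\varphi]$ and $[S,[S,\varphi]]$ have norm at most $C$. Since $[S^2,\varphi]=2[S,\varphi]S+[S,[S,\varphi]]$,

$$\|[S^2,\varphi]f\|\le C(\|Sf\|+\|f\|). \tag{4}$$

We now replace $\|f\|$ by $\|ef\|$. Write $f=f_0+f_\perp$, where $f_0=\Pi_0f$ is constant. Then $Sf_\perp=Sf$ and $\|f_\perp\|\le\|Sf\|$, so (4) gives $\|[S^2,\psi_y]f_\perp\|\le C\|Sf\|$.

For the constant part, factor $\psi_y-\psi_y(u_0)=\varphi_ye$. The quotient $\varphi_y$ is tame because $|u_0|\le r$. Since $S1=0$,

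$$[S^2,\psi_y]1=S^2(\varphi_ye)=\varphi_yS^2e+[S^2,\varphi_y]e .$$

As $e\in\mathcal P_1$, both $\|Se\|$ and $\|S^2e\|$ are at most $\|e\|$. By (4), the display has norm at most $C\|e\|$. Also $|f_0|\,\|e\|\le\|ef\|+2\|f_\perp\|$. Therefore

$$\|[S^2,\psi_y]f\|\le C(\|Sf\|+\|ef\|). \tag{5}$$

Finally, $\sum_y\psi_y^2=1$ gives

$$\sum_y\|S\psi_yf\|^2-\|Sf\|^2=\sum_y\langle\psi_yf,[S^2,\psi_y]f\rangle=\sum_y\langle\varphi_yef,[S^2,\psi_y]f\rangle .$$

The second equality holds because the commutator is antisymmetric, so $\langle f,[S^2,\psi_y]f\rangle=0$. Cauchy–Schwarz and (5) finish the proof. ∎

*Proof of Theorem 2.* **Step 1: a plan that aborts.** Let $q_w$ be the $\pi$-posterior mean of $\theta(x_w)$ at node $w$. Fix $J\ge2$, to be chosen below. For the analysis only, let the plan abort at $w$ with probability $(\theta(x_w)-q_w)^2/J$. The three outcomes at $w$ have as probabilities the squares of

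$$\psi_\dagger=\frac{\theta(x_w)-q_w}{\sqrt J},\qquad\psi_1=\sqrt{\theta(x_w)(1-\psi_\dagger^2)},\qquad\psi_0=\sqrt{(1-\theta(x_w))(1-\psi_\dagger^2)} .$$

As functions of $u=2\theta(x_w)-1$, these are analytic and bounded by 2 on the open unit disc. They are therefore tame, uniformly in $J$.

Let $\Psi_w$ be the product of these functions along the path to $w$. Then $\Psi_w(\theta)^2$ is the probability of reaching $w$ under $\theta$. Let $\delta$ and $\delta'$ be the abort probabilities under $\pi$ and $\pi'$. Aborting only lowers the probability of reaching each original node, so (2) applied to $\rho$ gives

$$\delta\le I_\pi(\rho)/(2J). \tag{6}$$

**Step 2: the leaves have low degree.** Assume first that $\eta=0$. Take $\mu=(\pi+\pi')/2$ and $K=\lfloor(\tau+1)/2\rfloor$, and put $\bar\delta=(\delta+\delta')/2$.

Let $E_t^2$ be the sum of $\|S\Psi_w\|^2$ over the live nodes of depth $t$ and the abort leaves of depth at most $t$. For $t<m$, let $\alpha_t^2$ be the sum of $\|2(\theta(x_w)-q_w)\Psi_w\|^2$ over the live nodes of depth $t$. Then $E_0=0$ and $\sum_t\alpha_t^2=4J\bar\delta$. Lemma 2 and Cauchy–Schwarz give

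$$E_{t+1}^2\le E_t^2+C(E_t+\alpha_t)\alpha_t,\qquad\text{hence}\qquad E_{t+1}\le E_t+C\alpha_t .$$

Thus $E_m^2\le Cm\sum_t\alpha_t^2\le C_1mJ\bar\delta$, with $C_1$ independent of $J$. Choose $J=K^2/(16C_1m)$, which is at least 2 when $C_0$ is large. Summing over all leaves, aborted or not,

$$\sum_z\|\Pi_K\Psi_z\|^2\le E_m^2/K^2\le\bar\delta/16. \tag{7}$$

**Step 3: comparing the priors.** The density $\sigma=d(\pi-\pi')/d\mu$ satisfies $|\sigma|\le2$ and is orthogonal to $\mathcal P_\tau$. Let $p_z=\Psi_z-\Pi_K\Psi_z\in\mathcal P_{K-1}$. For affine $g:\Theta\to[0,1]$, the polynomial $gp_z^2$ has degree at most $2K-1\le\tau$. Hence

$$\big|(\mathbb E_\pi-\mathbb E_{\pi'})\,g\Psi_z^2\big|=\Big|\int\sigma g\,(\Psi_z^2-p_z^2)\,d\mu\Big|\le4\|\Psi_z\|\,\|\Pi_K\Psi_z\|. \tag{8}$$

Sum (8) over the abort leaves with $g=1$. Their squared norms add up to $\bar\delta$, so (7) gives $|\delta-\delta'|\le\bar\delta$. It follows that $\delta'\le3\delta$.

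Now sum (8) over the completed leaves with $g=g_z$. Their contributions to the two values differ by at most $\sqrt{\bar\delta}\le\sqrt{2\delta}$. Aborting lowers each value by at most its abort probability. Therefore

$$|V_\pi(\rho)-V_{\pi'}(\rho)|\le\sqrt{2\delta}+3\delta\le5\sqrt\delta, \tag{9}$$

and (6) proves the case $\eta=0$. The derivation of (9) is valid for any choice of the $q_w$ in $[\beta,1-\beta]$.

**Step 4: inexact tables.** Let $\Lambda$ be the uniform measure on $\Theta$. Let $Q_i$ range over its orthonormal product Legendre polynomials of degree at most $\tau$. There are at most $(N+1)^\tau$ of them, and the absolute values of the coefficients of each sum to at most $C^\tau$. Put

$$\chi=\sum_i(\mathbb E_{\pi'}Q_i-\mathbb E_\pi Q_i)\,Q_i .$$

Its positive and negative parts have a common $\Lambda$-integral $\zeta\le\|\chi\|_{L^2(\Lambda)}\le\eta(CN)^\tau$. The probability measures

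$$\frac{\pi+\chi_+\Lambda}{1+\zeta}\qquad\text{and}\qquad\frac{\pi'+\chi_-\Lambda}{1+\zeta}$$

have equal moments up to degree $\tau$. Their values are within $\zeta$ of $V_\pi(\rho)$ and $V_{\pi'}(\rho)$. With the $q_w$ of Step 1, the first has abort probability at most $\delta+\zeta$. Applying (9) to this pair proves the theorem, which is trivial when $\zeta>1$. ∎

**Corollary 1 (Upper bound at every order).** Let $2\le\tau\le m$, let $m$ divide $n$, and let $\eta\le(CN)^{-\tau}/n$. For either score, some order-$\tau$ agent with $n$ labels scores at least

$$\mathrm{OPT}_m-C\sqrt{\frac{H\min\{m,\ m^2/\tau^2\}}n}$$

for every prior and predictor.

*Proof.* For $\tau<C_0\sqrt m$ use Theorem 1. Otherwise split the labels into $n/m$ blocks. At the start of each block, maximize $V_{\pi'}(\rho)$ over all plans $\rho$ and all $\pi'$ whose table is within $\eta$ of the report. The maximum exists by compactness. Execute the maximizing plan.

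The true posterior $\pi_t$ is feasible, so $V_{\pi'}(\rho)\ge V_{\pi_t}(\rho^*)$. Theorem 2 then gives

$$V_{\pi_t}(\rho)\ge V_{\pi_t}(\rho^*)-C\sqrt{mI_{\pi_t}(\rho)/\tau^2+1/n}.$$

By the chain rule, the expected information terms of all blocks sum to at most $H$. Averaging over blocks with (1) and Jensen's inequality proves the claim for the running score.

For the final score, pick the decision of largest reported mean at the end. In expectation it is at least as good as the decision of any one block, up to $2\eta$. ∎

## 6 No Agent Does Better

We consider two cases of Definition 4.

* **Separate decisions.** $\mathcal Q$ is the set of coins, $\mathcal A$ is the set of candidates, $b=7$, and the score is the final score.
* **Bandit.** $\mathcal Q=\mathcal A=\mathcal X$, $b=\lceil\log_2(200Hm)\rceil$, and either score is used.

**Theorem 3 (Lower bound).** In either case, suppose that $1\le\tau\le cm$, $b\le cm$, $H\ge C\tau\log(Hm)$ and $\eta\ge e^{-cH}$. Suppose also that one of the following holds:

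1. $n\le cH\min\{m/b,\ m^2/\tau^2\}$.
2. $\log(1/\eta)\le cm$ and $n\le cHm/(b+\log(1/\eta))$.

Then there is an input set with $N\le(Hm)^3$ on which every order-$\tau$ agent with $n$ labels scores below $\mathrm{OPT}_m-1/10$, for some prior of entropy at most $H$ and some predictor of tolerance $\eta$.

The proof needs a bound on how fast a decoy can be learned, even by an agent that abandons unpromising coins. Let $P_j$ be the law of i.i.d. labels of bias $\xi_j$, and let $P_\nu=\sum_j\nu_jP_j$. For a label string $y$ put

$$X(y)=\sum_j\nu_j\big(P_j(y)/P_\nu(y)\big)^{1+\gamma}.$$

**Lemma 3 (Decoys are slow to learn).** There is an absolute constant $\gamma\in(0,1/4]$ such that, for every $L$ and every bounded stopping time $T$,

$$\mathbb E_{P_\nu}\big[X(y_{1:T})\,e^{-T/L^2}\big]\le1.$$

The proof is in Appendix B.

*Proof of Theorem 3.* **Step 1: parameters.** Under conditions 1 and 2 respectively, take

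$$L=\big\lfloor c_1\min\{\sqrt{m/b},\ m/\tau\}\big\rfloor\qquad\text{or}\qquad L=\big\lfloor c_1\sqrt{m/(b+\log(1/\eta))}\big\rfloor .$$

By Hoeffding's inequality, $C_2L^2$ labels identify a coin's bias, and hence its type, with error probability at most $1/4000$. Put $k=\lfloor m/(100C_2L^2)\rfloor$ and $G=\lceil100Hm\rceil$.

For small $c_1$, the code exists, $b\le k/20$, and $kL^2\ge m/(200C_2)$. Under condition 1 we also have $\tau/L\le k/20$. Under condition 2, $k$ exceeds any prescribed constant multiple of $\log(2/\eta)$. For small $c$ and large $C$ we have $L\ge1$, $N\le(Hm)^3$, and

$$n\le\gamma HL^2/4\le Hm .$$

**Step 2: the benchmark.** Under $\mu_h$, a plan can read all coins of group $h$ with at most $m/100$ labels. Distinct codewords differ in at least $k/10-b\ge k/20$ types. By Markov's inequality, fewer than $k/40$ types are misread with probability at least $0.99$, and then the plan recovers $s$. It selects candidate $s$, and in the bandit case it also plays that candidate for the remaining steps. Its value is at least $0.99^2\cdot\frac34>0.735$.

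**Step 3: the code is invisible.** We claim that, after any history avoiding group $h$, the posterior tables of $\mu_h$ and $\mu_0$ differ by at most $\eta/2$. Both models give the same posterior to the secret and the decoys. So it suffices to compare the laws, given $s$, of at most $\tau$ labels from group $h$. Say $\tau_i$ of them come from coin $i$.

Under condition 1, the labels of a coin with $\tau_i\le L$ have a law that does not depend on its type. Fewer than $\tau/L\le k/20$ coins remain. Their types are uniform and independent of $s$, by the dual distance. The two tables are equal.

Under condition 2, Pinsker's inequality and the tail bound of Lemma 1 show that the label laws of coin $i$ under the two types are at total variation distance $d_i\le C\sqrt{\tau_i}/L$. These labels can thus be generated by consulting the type with probability $d_i$, independently across coins. For small $c$,

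$$\sum_id_i\le C\sqrt{k\tau}/L\le k/40 .$$

By Hoeffding's inequality, fewer than $k/20$ types are consulted, except with probability $e^{-k/800}\le\eta/2$. In that event the consulted types are again uniform and independent of $s$. This proves the claim.

**Step 4: the ideal run.** Draw $h$ uniformly and $\theta_1\sim\mu_h$. In the *ideal run*, the agent receives labels from $\theta_1$ and posterior tables from $\mu_0$. Compare it with a null run, which uses the same reporting rule but has independent $\nu$-distributed coins and fair candidates.

The null run is independent of $(h,s)$. The two runs can be coupled to agree until the first query to group $h$ or to candidate $s$. The null run queries group $h$ with probability at most $n/G\le0.01$. It queries or selects candidate $s$ with probability at most $0.01$, by the choice of $b$.

So with probability at least $0.98$, the ideal run does neither. In that event, every input it queries or selects has bias at most $5/8$.

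**Step 5: reducing the entropy.** Let $M=\lfloor e^H\rfloor$, and draw $\theta_2,\dots,\theta_M$ independently from $\mu_h$. Let $\pi$ be the empirical distribution of $\theta_1,\dots,\theta_M$. Its entropy is at most $H$, and by symmetry we may take $\theta_1$ as the true parameter. We show that its tables track those of $\mu_h$ along the ideal run.

Let $\ell_t(\theta)$ be the density of the $\mu_h$-posterior at time $t$ with respect to $\mu_h$, and put $Z_t=\mathbb E_{\mu_h}\ell_t^{1+\gamma}$. While group $h$ is unqueried, $\ell_t$ factors over the decoys and the secret. The secret's factor is at most $2^b$. Writing $y^{(i)}$ for the labels seen so far from decoy $i$,

$$Z_t\le2^b\prod_iX(y^{(i)}).$$

Let $Y$ be the Snell envelope of $X(y)e^{-|y|/L^2}$ under $P_\nu$ with horizon $n$, that is, the smallest supermartingale dominating it. Lemma 3 gives $Y(\varnothing)=1$. The decoys are independent and each query advances at most one of them. Hence $\prod_iY(y^{(i)})$ is a nonnegative supermartingale starting at one.

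By the maximal inequality, this product stays below 100 with probability at least $0.99$. In that event, for as long as group $h$ is unqueried,

$$Z_t\le100\cdot2^be^{n/L^2}\le M^{\gamma/2}. \tag{10}$$

Condition on $h$ and on a history satisfying (10). Let $\phi:\Theta\to[0,1]$ be the product defining one table entry, with $\phi=1$ allowed. The posterior entry is $\mathbb E_{\mu_h}\ell_t\phi$ under $\mu_h$. Under $\pi$ it is

$$\frac{M^{-1}\sum_i\ell_t(\theta_i)\phi(\theta_i)}{M^{-1}\sum_i\ell_t(\theta_i)}. \tag{11}$$

The terms with $i\ge2$ are conditionally i.i.d., since the ideal run does not depend on $\theta_2,\dots,\theta_M$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iW_i|^p\le2\sum_i\mathbb E|W_i|^p$ for independent centered $W_i$ and $1\le p\le2$. It gives

$$\mathbb E\Big|\frac1M\sum_{i\ge2}\big(\ell_t(\theta_i)\phi(\theta_i)-\mathbb E_{\mu_h}\ell_t\phi\big)\Big|^{1+\gamma}\le8Z_tM^{-\gamma}\le8M^{-\gamma/2}.$$

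So this average exceeds $M^{-\gamma/8}$ in absolute value with probability at most $8M^{-\gamma/4}$.

The remaining parameter $\theta_1$ has conditional density $\ell_t$. Thus $\mathbb E\,\ell_t(\theta_1)^\gamma=Z_t$, and $\ell_t(\theta_1)>M^{3/4}$ has probability at most $M^{-\gamma/4}$.

There are $n+1$ times and at most $(4N)^\tau$ entries. Since $H\ge C\tau\log(Hm)$, these exceptions have total probability at most $0.01$. Outside them, the numerator of (11) is within $3M^{-\gamma/8}$ of $\mathbb E_{\mu_h}\ell_t\phi$, and the denominator is within $3M^{-\gamma/8}$ of one. The tables of $\pi$ and $\mu_h$ then differ by at most $12M^{-\gamma/8}\le\eta/2$.

**Step 6: conclusion.** Let the predictor report the posterior table of $\mu_0$ whenever it is within $\eta$ of the truth, and the true table otherwise. This predictor has tolerance $\eta$.

By Steps 3–5, with probability at least $0.96$ the real run equals the ideal run and uses only inputs of bias at most $5/8$. Averaged over $\pi$, the agent therefore scores at most $\frac58+\frac{0.04}8=0.63$. By Step 2 and the linearity of $V$ in the prior, $\mathrm{OPT}_m$ averages more than $0.735$. Some realization of $\pi$ has a gap above $1/10$. ∎

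Let $n^*(\tau)$ be the least number of labels with which an order-$\tau$ agent can guarantee final score $\mathrm{OPT}_m-1/10$. The guarantee must hold for all problems with $N\le(Hm)^3$ and entropy at most $H$, and for all predictors of tolerance $\eta$.

**Corollary 2 (The cost of each order).** If $2\le\tau\le cm$ and $e^{-cH}\le\eta\le(Hm)^{-C\tau}$, then

$$n^*(\tau)=\Theta\big(H\min\{m,\ m^2/\tau^2\}\big).$$

*Proof.* The range of $\eta$ forces $H\ge C\tau\log(Hm)$, so Theorem 3 with separate decisions gives the lower bound. It also forces $H\ge\tau\ge\tau^2/m$, so the stated rate is at least $m$. We may therefore apply Corollary 1 with $n$ a multiple of $m$ of the stated order. ∎

**Remark 1 (Order needs precision).** Theorem 1 needs only tolerance $1/n$. Under condition 2 of Theorem 3, no order up to $cm$ improves on its label count by more than a factor $O(\log(2/\eta))$. Large worst-case gains from higher order thus require exponentially accurate predictions.

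## 7 Discussion

The order of a prediction matters in three regimes. At order one, the cost of exploration can grow with the number of inputs even when the prior holds a single bit. From order two to order $\sqrt m$, the cost is $\Theta(Hm)$. Beyond $\sqrt m$ it falls as $\tau^{-2}$, provided the predictions are precise enough.

This supports evaluating predictors on repeated labels at one input. Accurate pair predictions at every input already yield an exploration guarantee for every prior. Moving from order 2 to order 10 changes the worst-case guarantee by at most a constant factor, although particular priors may benefit much more.

The results have limits. Labels are binary, with probabilities bounded away from 0 and 1. The lower bound needs large entropy and positive tolerance, so it does not cover tables of exact real numbers. The bounds match at constant target accuracy, and for bandits a gap of up to $\log(Hm)$ remains when $\tau^2\lesssim m\log(Hm)$. Finally, the pair agents are simple index rules, whereas the agent of Corollary 1 optimizes over all plans and all consistent priors. We do not know whether its rate can be reached efficiently.

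## Appendix A: Proof of Lemma 1

Let $F(u)=(2u-1)_+^{17}$ on $[0,1]$, with Bernstein polynomial

$$B(u)=\sum_{i=0}^LF(i/L)\binom Liu^i(1-u)^{L-i}.$$

Then $W(t)=B(\sin^2(t/2))$ is an even trigonometric polynomial $\sum_{|j|\le L}\omega_je^{\mathrm ijt}$ with real coefficients.

*Moments.* Only indices $i>L/2$ contribute to $B$, so $W$ vanishes at $t=0$ to order greater than $L$. Hence $\sum_j\omega_jj^p=0$ for $0\le p\le L$.

*Tails.* The $p$th derivative of $B$ is $L(L-1)\cdots(L-p+1)$ times an average of $p$th differences of $F$ with step $1/L$. So $\|B^{(p)}\|_\infty\le\|F^{(p)}\|_\infty$ for $p\le16$. The first 16 derivatives of $W$ are therefore bounded uniformly in $L$, which gives $|\omega_j|\le C(1+|j|)^{-16}$.

*Central mass.* Since $F$ is convex, $B\ge F$ by Jensen's inequality. Thus

$$\omega_0\ge\frac1{2\pi}\int_0^{2\pi}F(\sin^2(t/2))\,dt=c>0.$$

The positive and negative parts of $\omega$ have equal total mass, and this mass lies in $[c,C]$. Normalize them and move each $j$ to $\xi_j$ to obtain $\nu^0$ and $\nu^1$. ∎

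## Appendix B: Proof of Lemma 3

Write $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and let a superscript $T$ denote the law of the labels up to time $T$. Only indices with $\nu_j>0$ are used. Put $T'=\min\{T,L^2\}$ and $a=\mathbb E_{P_0}T'/L^2$.

*Hellinger distances.* Wald's identity gives

$$d^2(P_j^{T'},P_0^{T'})\le\mathrm{KL}(P_0^{T'}\|P_j^{T'})=\mathbb E_{P_0}T'\cdot\mathrm{kl}(\tfrac12\|\xi_j)\le Cj^2a .$$

The event $\{T>L^2\}$ is determined by the labels up to $T'$, and its $P_0$-probability is at most $a$. Since $P(A)\le2Q(A)+2d^2(P,Q)$ for any event $A$, its $P_j$-probability is at most $C(1+j^2)a$. Off this event $T=T'$, so

$$d^2(P_j^T,P_0^T)\le d^2(P_j^{T'},P_0^{T'})+P_j(T>L^2)+P_0(T>L^2)\le C(1+j^2)a .$$

Convexity and Lemma 1 give $d^2(P_\nu^T,P_0^T)\le Ca$. With $R_j=P_j(y_{1:T})/P_\nu(y_{1:T})$, the triangle inequality yields

$$\mathbb E_{P_\nu}\big(\sqrt{R_j}-1\big)^2=d^2(P_j^T,P_\nu^T)\le C(1+j^2)a .$$

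*Fractional moments.* Let $\Phi(x)=x^{1+\gamma}-1-(1+\gamma)(x-1)$, which is nonnegative. Both $\Phi(x)$ and $(\sqrt x-1)^2$ vanish at $x=1$ together with their first derivatives. The ratio of their second derivatives is $2\gamma(1+\gamma)x^{\gamma+1/2}$. For $\gamma\le1/4$, this is at most $3\gamma\nu_j^{-3/4}$ on $(0,1/\nu_j]$, an interval containing both $1$ and $R_j$. Since $\sum_j\nu_jR_j=1$,

$$\mathbb E_{P_\nu}\big[X(y_{1:T})-1\big]=\sum_j\nu_j\,\mathbb E_{P_\nu}\Phi(R_j)\le C\gamma a\sum_j\nu_j^{1/4}(1+j^2)\le C\gamma a .$$

*Discount.* We have $1-e^{-x}\ge x/2$ on $[0,1]$, and $P_\nu\ge\nu_0P_0$. Hence $\mathbb E_{P_\nu}e^{-T/L^2}\le1-\nu_0a/2$. As $X\ge1$,

$$\mathbb E_{P_\nu}\big[X(y_{1:T})e^{-T/L^2}\big]\le\mathbb E_{P_\nu}e^{-T/L^2}+\mathbb E_{P_\nu}\big[X(y_{1:T})-1\big]\le1-\frac{\nu_0a}2+C\gamma a .$$

Since $\nu_0\ge c$, the right side is at most one for a small absolute constant $\gamma$. ∎
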